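# Higher-Order ESENSC: An Axiomatization under Adaptive Evaluation Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiraki, Ishihara, Kongo and Shino characterized the attribution rule ESENSC by five axioms: efficiency, the null player property, restricted differential marginality, agreement with SHAP on 2-additive games, and dependence on at most $2n+2$ fixed coalitions. We extend their theorem to every even interaction order and allow the coalitions to be chosen adaptively. For all $k\ge1$ and $n\ge 2k+2$, exactly one rule satisfies the corresponding axioms for $2k$-additive games and can be computed with $B_k=2\sum_{s\le k}\binom ns$ adaptive evaluations. The budget is exact: with one evaluation fewer no rule exists, and with one more uniqueness fails. We also determine how far a nonadaptive budget can be raised before the axioms stop determining the rule on games in which every player is active. For ESENSC itself, the bound $2n+2$ can be raised on these games to $\binom{n+2}{2}$, and no further.

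## 1 Introduction

An additive feature attribution (AFA) divides the difference between a prediction and its baseline among $n$ features. The best-known AFA is SHAP [9], the Shapley value [11] of a game whose players are the features. It depends on the worths of all $2^n$ coalitions. One may therefore ask which rule is singled out when axioms satisfied by SHAP are combined with a limit on the number of evaluations.

Hiraki, Ishihara, Kongo and Shino [6] gave an answer for a linear limit. Their rule ESENSC uses the coalitions of sizes $0,1,n-1$ and $n$. For $n\ge4$, it is the only rule satisfying efficiency, the null player property, restricted differential marginality, pairwise interaction splitting and information parsimony. The last axiom says that at most $2n+2$ coalitions can ever influence the result.

That theorem leaves three questions open. The first concerns adaptivity. A procedure that chooses each coalition after seeing the earlier answers can make few evaluations on each game and still be influenced by all $2^n$ coalitions, so information parsimony excludes many inexpensive rules. The second is whether there is an analogous theorem for interactions of order higher than two. The third is whether ESENSC remains distinguished when the budget exceeds $2n+2$.

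The closest work on higher orders concerns formulas and lower bounds. Hu and Wang [7] computed SHAP on $2k$-additive games from the coalitions of size at most $k$ or at least $n-k$. The same scores form the end-layer rule $H(k,k)$ of Uribarri and Matakos [12], who restore efficiency by a uniform shift and note that this loses the null player property. They also prove that every adaptive method that is exact on $2k$-additive games needs at least $2\sum_{s\le k}\binom{n-1}{s}$ evaluations. Kelodjou et al. [8] study Kernel SHAP restricted to the outermost coalition sizes. We take the scores from [7, 12] and the treatment of the residual from [6]. The new part is uniqueness on games of arbitrary order, among rules that need not be linear, continuous, anonymous or nonadaptive.

We make three contributions. First, we characterize a rule $\mathrm{ESENSC}_k$ for every $k\ge1$ and $n\ge2k+2$ under an adaptive budget (Theorem 1). The case $k=1$ already strengthens the theorem of [6]. Second, we show that $B_k$ is exactly the least number of evaluations compatible with the other four axioms (Proposition 1). Third, we show that a rule can differ from $\mathrm{ESENSC}_k$ on a game in which all players are active only by using $\binom n{k+1}$ further coalitions, and that this number suffices (Theorem 2).

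Section 2 fixes notation, and Section 3 defines the rules. The results are stated in Section 4 and discussed in Section 5. The proofs are in the Appendix.

## 2 XAI–TU Games and Boundary Coalitions

Let $N=\{1,\dots,n\}$. As in [6], a game is any function $v:2^N\to\mathbb R$, and $v(\emptyset)$ may be nonzero. We write $i$ for $\{i\}$. Player $i$ is *null* in $v$ if $v(S\cup i)=v(S)$ for all $S$. Players $i,j$ are *symmetric* in $v$ if $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$.

Let $x_i$ be the game equal to $1$ on the coalitions containing $i$ and to $0$ elsewhere. Every game has a unique expansion $v=\sum_T\lambda^v_T\prod_{i\in T}x_i$, whose coefficients are the Harsanyi dividends [5]. The game is *$r$-additive* [4] if $\lambda_T^v=0$ whenever $|T|>r$, that is, if it is a polynomial of degree at most $r$ in $x_1,\dots,x_n$.

Throughout, $k\ge1$ and $n\ge2k+2$. We call $k$ the *depth*. The family of *boundary coalitions* and its size are
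$$
\mathcal C=\{S\subseteq N: |S|\le k\text{ or }|S|\ge n-k\},\qquad B_k=|\mathcal C|=2\sum_{s=0}^k\binom ns .
$$
The other coalitions are *interior*. Our assumption on $n$ says exactly that $B_k<2^n$, so that a budget of $B_k$ is a restriction.

Player $i$ is *active* in $v$ if $v(S\cup i)\ne v(S)$ for some $S$ with $S,S\cup i\in\mathcal C$. Let $\mathcal A(v)$ be the set of active players, and put
$$
\mathbb V=\{v:\mathcal A(v)\neq\emptyset\},\qquad G_A=\{v:\mathcal A(v)=A\}.
$$
The games in $G_N$ are *fully active*. The complement of $G_N$ is a finite union of proper linear subspaces. An *attribution rule* is a map $\psi:\mathbb V\to\mathbb R^n$. For $k=1$, the active set and the domain are those of [6], and $B_1=2n+2$.

## 3 Solution Concepts

### 3.1 SHAP and boundary scores

Let $d_{i,m}(v)$ be the average of $v(S\cup i)-v(S)$ over the $m$-element sets $S\subseteq N\setminus i$. Then
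$$
\psi_i^{\mathrm{SHAP}}(v)=\frac1n\sum_{m=0}^{n-1}d_{i,m}(v)=\sum_{T\ni i}\frac{\lambda_T^v}{|T|},
\qquad
d_{i,m}(v)=\sum_{T\ni i}\lambda^v_T\,\frac{\binom m{|T|-1}}{\binom{n-1}{|T|-1}} .
$$
If $v$ is $2k$-additive, $d_{i,m}(v)$ is thus a polynomial in $m$ of degree at most $2k-1$.

Let $M=\{0,\dots,k-1\}\cup\{n-k,\dots,n-1\}$, and let $L_m$, $m\in M$, be the Lagrange basis polynomials for these $2k$ nodes. The *boundary scores* of [7, 12] can be written as
$$
b_i(v)=\sum_{m\in M}\alpha_m\,d_{i,m}(v),\qquad \alpha_m=\frac1n\sum_{y=0}^{n-1}L_m(y).
$$
By interpolation, $b=\psi^{\mathrm{SHAP}}$ on $2k$-additive games. The map $b$ is linear, commutes with permutations of the players, and depends only on the worths in $\mathcal C$. Inactive players have score zero.

### 3.2 ESENSC of depth $k$

Define the residual $R(v)=v(N)-v(\emptyset)-\sum_i b_i(v)$. For a nonempty set $D\subseteq N$ with indicator vector $\mathbf 1_D$, put
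$$
E^D(v)=b(v)+\frac{R(v)}{|D|}\mathbf 1_D .
$$
The rule $\mathrm{ESENSC}_k$, denoted by $E$, is
$$
E(v)=E^{\mathcal A(v)}(v),\qquad v\in\mathbb V .
$$
For $k=1$ we have $b_i=\frac12(d_{i,0}+d_{i,n-1})$, and $E$ is ESENSC. For $k=2$ the rule uses $n^2+n+2$ coalitions, and
$$
b_i=\frac{7-n}{12}\,(d_{i,0}+d_{i,n-1})+\frac{n-1}{12}\,(d_{i,1}+d_{i,n-2}).
$$

## 4 Axiomatization of $\mathrm{ESENSC}_k$

We use two measures of the information a rule needs. The first comes from [6].

**Definition 1.** A coalition $S$ is *relevant* to $\psi$ if $\psi(v)\neq\psi(w)$ for some $v,w\in\mathbb V$ that differ only at $S$.

**Definition 2.** A *procedure* evaluates a game at distinct coalitions, one at a time, and then stops with an output. Each choice of coalition, the decision to stop, and the output are arbitrary functions of the answers received so far. The procedure *computes* $\psi$ if it outputs $\psi(v)$ for $v\in\mathbb V$ and "undefined" for $v\notin\mathbb V$.

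Our main result is as follows.

**Theorem 1.** *Let $k\ge1$ and $n\ge2k+2$. Then $\mathrm{ESENSC}_k$ is the unique attribution rule with the following five properties.*

- **Efficiency.** *$\sum_i\psi_i(v)=v(N)-v(\emptyset)$ for all $v\in\mathbb V$.*
- **Null player property.** *$\psi_i(v)=0$ whenever $i$ is null in $v\in\mathbb V$.*
- **Restricted differential marginality.** *If $i,j\in\mathcal A(v)=\mathcal A(w)$ and $i,j$ are symmetric in $v-w$, then $\psi_i(v)-\psi_j(v)=\psi_i(w)-\psi_j(w)$.*
- **Interaction splitting.** *If $v\in\mathbb V$ is $2k$-additive, then $\psi_i(v)=\sum_{T\ni i}\lambda_T^v/|T|$ for all $i$.*
- **Adaptive parsimony.** *Some procedure computes $\psi$ with at most $B_k$ evaluations on every game.*

Appendix D contains the proof, and Appendix F shows that none of the axioms is redundant.

SHAP satisfies the first four axioms. For $k=1$ they are exactly the first four axioms of [6]. The fifth axiom of [6] bounds the number of relevant coalitions, and the proof there relies on this: once the boundary coalitions are shown to be relevant, no other coalition can be. Adaptive parsimony allows no such count, since a procedure may skip a boundary coalition on one game and spend the saved evaluation elsewhere. Theorem 1 shows that this freedom never produces a different rule.

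The budget is the smallest one that the other axioms allow.

**Proposition 1.** *Let $\psi$ satisfy the first four axioms of Theorem 1. Then every boundary coalition is relevant to $\psi$. Moreover, any procedure that outputs $\psi(v)$ for all $v\in\mathbb V$, whatever it does on other games, makes at least $B_k$ evaluations on some fully active game.*

Interaction splitting on all $2k$-additive games already costs $2\sum_{s\le k}\binom{n-1}s$ evaluations [12]. Together with Theorem 1, Proposition 1 gives the exact cost under all four axioms. It also shows that, given these axioms, information parsimony implies adaptive parsimony.

**Corollary 1.** *$\mathrm{ESENSC}_k$ is the unique rule that satisfies the first four axioms and has at most $B_k$ relevant coalitions.*

For $k=1$, this is the theorem of [6] in its substantive range $n\ge4$. The next result describes what happens with larger budgets.

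**Theorem 2.** *Among the rules satisfying the first four axioms of Theorem 1, the following hold.*

*(a) Every rule with fewer than $B_k+\binom n{k+1}$ relevant coalitions equals $\mathrm{ESENSC}_k$ on all fully active games.*

*(b) Some rule with $B_k+\binom n{k+1}$ relevant coalitions differs from $\mathrm{ESENSC}_k$ on a fully active game.*

*(c) Some rule other than $\mathrm{ESENSC}_k$ can be computed from a fixed family of $B_k+1$ coalitions.*

For $k=1$, part (a) allows $2n+1+\binom n2=\binom{n+2}2$ relevant coalitions. With $100$ features, for example, every budget from $202$ to $5151$ leads to ESENSC on all fully active games.

Two remarks explain the form of the axioms. They are proved, with Theorem 2, in Appendix E.

**Remark 1.** The output "undefined" in Definition 2 is needed for uniqueness. If procedures may behave arbitrarily outside $\mathbb V$, then for $k=1$ and every $n\ge4$ a second rule satisfies the five axioms.

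**Remark 2.** The higher-order rules also arise when activity keeps its meaning from [6]. Define activity, the domain and restricted differential marginality at depth one. Let $\psi$ satisfy efficiency and restricted differential marginality, and agree with SHAP on the $2k$-additive games in its domain. Suppose a procedure for $\psi$ makes at most $\binom n{k+1}+1$ evaluations on *one* game that is fully active at depth one. Then $\psi=\mathrm{ESENSC}_k$ on *all* such games.

## 5 Conclusion

ESENSC is the first member of a sequence of rules, each determined by four axioms shared with SHAP and by the least number of evaluations those axioms permit. Adaptive evaluation neither lowers this number nor admits another rule. On fully active games, the nonadaptive characterization persists up to a budget larger by a factor of order $n$ when $k$ is fixed.

These results concern uniqueness. They make no claim about the distance between $\mathrm{ESENSC}_k$ and SHAP on games of order above $2k$; see [12] for the error of the boundary scores. We have not treated odd interaction orders, for which the natural families of coalitions are not closed under complementation.

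## Appendix

### A. Notation and extension of boundary data

*Layer $s$* is the family of coalitions of size $s$. A boundary coalition is a *rim* coalition if its size is $k$ or $n-k$, and an *outer* coalition otherwise. "Almost all $t$" means all but finitely many real $t$.

Let $\delta_S$ be the game equal to $1$ at $S$ and to $0$ elsewhere, and put $\tau(S)=\mathcal A(\delta_S)$. Since $n\ge2k+2$,
$$
\tau(S)=\begin{cases}N&\text{if $S$ is outer},\\ S&\text{if }|S|=k,\\ N\setminus S&\text{if }|S|=n-k,\\ \emptyset&\text{if $S$ is interior.}\end{cases}
$$
Each marginal contribution in $v+tu$ is an affine function of $t$. Hence
$$
\mathcal A(v+tu)=\mathcal A(v)\cup\mathcal A(u)\quad\text{for almost all }t. \tag{1}
$$

The product formula for $L_{k-1}$ shows that it is nonnegative on $\{0,\dots,n-1\}$, and $L_{k-1}(k-1)=1$. Thus $\alpha_{k-1}>0$, and $\alpha_{n-k}=\alpha_{k-1}$ by reflection. Put $\kappa=\alpha_{k-1}/\binom{n-1}{k-1}$. For every rim coalition $S$,
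$$
b(\delta_S)=\pm\kappa\mathbf 1_{\tau(S)},\qquad R(\delta_S)=\mp k\kappa\neq0, \tag{2}
$$
with the upper signs when $|S|=k$.

We use three more kinds of games. Let $e_A=\sum_{i\in A}x_i$, so that $\mathcal A(e_A)=A$. Let $h(S)=1$ if $|S|\ge n-k$ and $h(S)=0$ otherwise. Then $\mathcal A(h)=\emptyset$, $b(h)=0$, $R(h)=1$, and any two players are symmetric in $h$. Finally, for disjoint sets $T,T'$, let
$$
u_{T,T'}=\prod_{i\in T}x_i\prod_{i\in T'}(1-x_i).
$$

The following lemma extends two constructions used for $k=1$ in [6].

**Lemma 1.** *Let $v$ be a game.*

*(a) If $l\notin\mathcal A(v)$, there is a game $v^l$ that agrees with $v$ on $\mathcal C$ and in which $l$ is null.*

*(b) If $R(v)=0$, there is a $2k$-additive game that agrees with $v$ on $\mathcal C$.*

*(c) The game in (b) can also be given a prescribed worth at any one interior coalition, and at any two if $k\ge2$.*

**Proof.** (a) The pairs $\{S,S\cup l\}$ with $l\notin S$ partition $2^N$. If both members of a pair lie in $\mathcal C$, their worths are already equal. If exactly one does, copy its worth to the other. If neither does, set both worths to zero.

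(b) Suppose $\mu\in\mathbb R^{\mathcal C}$ satisfies $\sum_{S\in\mathcal C}\mu(S)u(S)=0$ for all $2k$-additive $u$, and $\mu$ vanishes at one set of size $k$. We show that $\mu=0$.

For disjoint $k$-sets $T,T'$, the game $u_{T,T'}$ agrees on $\mathcal C$ with $\delta_T+\delta_{N\setminus T'}$. Hence $\mu(T)=-\mu(N\setminus T')$. Two $k$-sets that differ by one exchange are both disjoint from some third $k$-set. It follows that $\mu$ is constant on layer $k$, and therefore zero on layers $k$ and $n-k$.

Now let $|T|<k$, and choose $T'$ disjoint from $T$ with $|T'|=k+1$. The game $u_{T,T'}$ is $2k$-additive. On $\mathcal C$ it is nonzero only at $T$ and at larger sets of size at most $k$. Downward induction on $|T|$ gives $\mu(T)=0$. Exchanging the roles of $T$ and $T'$ gives $\mu(N\setminus T)=0$.

Thus the restrictions of $2k$-additive games form a subspace of codimension at most one in $\mathbb R^{\mathcal C}$. The functional $R$ is nonzero and vanishes on this subspace, so the subspace equals $\ker R$.

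(c) Let $T$ be interior. Choose distinct players $i_0,\dots,i_k\in T$ and $j_0,\dots,j_k\notin T$. The game $\prod_{m=0}^k(x_{i_m}-x_{j_m})$ has degree $k+1\le2k$, vanishes on $\mathcal C$, and equals $1$ at $T$. Given $T'\ne T$, multiply it by a factor $x_i$ or $1-x_i$ that equals $1$ at $T$ and $0$ at $T'$. The degree is then at most $k+2$, which is at most $2k$ for $k\ge2$. Adding multiples of these games gives the prescribed worths. ∎

### B. Additive structure under restricted differential marginality

In this appendix, $\psi$ satisfies the first four axioms.

For a procedure, the *run* on $v$ is the sequence of coalitions it evaluates, with their answers. We write $Q(v)$ for the set of these coalitions. Two games have the same run until the procedure evaluates a coalition at which they differ. In particular, a game that agrees with $v$ on $Q(v)$ produces the same output.

As in decision tree complexity [1], call $S$ *sensitive* at $v\in\mathbb V$ if there is $t$ with $v+t\delta_S\in\mathbb V$ and $\psi(v+t\delta_S)\neq\psi(v)$. Such a coalition is relevant, and it lies in $Q(v)$ for every procedure that outputs $\psi$ on $\mathbb V$. By efficiency and (1), $\emptyset$ and $N$ are sensitive at every $v\in\mathbb V$.

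Unrestricted differential marginality is known to yield additivity under mild further conditions [2, 3]. Efficient, linear and symmetric values are known to have one coefficient for each coalition size [10]. The next lemma adapts these ideas to the sets $G_A$.

Let $V_A$ be the linear space $\{v:\mathcal A(v)\subseteq A\}$. An *$A$-orbit* is an orbit of coalitions under the permutations of $A$. The $A$-orbit of $S$ has $\binom{|A|}{|S\cap A|}$ members.

**Lemma 2.** *Let $|A|\ge3$.*

*(a) There are additive maps $f_{ij}:V_A\to\mathbb R$, $i,j\in A$, that equal $\psi_i-\psi_j$ on $G_A$, equal $b_i-b_j$ on $2k$-additive games, and vanish on games in which $i,j$ are symmetric.*

*(b) For each $S$ with $\tau(S)\subseteq A$, there is an additive map $\gamma_S:\mathbb R\to\mathbb R$, depending only on the $A$-orbit of $S$, such that*
$$
f_{ij}(t\delta_S)=\gamma_S(t)\,\bigl(x_i(S)-x_j(S)\bigr).
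$$
*We take $\gamma_S=0$ if $S\cap A\in\{\emptyset,A\}$.*

*(c) Every member of $\mathcal S_A=\{S:\tau(S)\subseteq A,\ \gamma_S\neq0\}$ is sensitive at every $v\in G_A$.*

**Proof.** (a) For $v\in V_A$, choose $t$ with $v+te_A\in G_A$, using (1), and set
$$
f_{ij}(v)=\psi_i(v+te_A)-\psi_j(v+te_A).
$$
Let $V^{ij}$ be the subspace of games in $V_A$ in which $i,j$ are symmetric. By restricted differential marginality, $f_{ij}(v)$ does not depend on $t$ and is unchanged when a member of $V^{ij}$ is added to $v$. Clearly $f_{ij}=\psi_i-\psi_j$ on $G_A$, and $f_{ij}=f_{im}+f_{mj}$ for $m\in A$. Interaction splitting gives $f_{ij}=b_i-b_j$ on $2k$-additive games. In particular $f_{ij}(0)=0$, so $f_{ij}$ vanishes on $V^{ij}$.

For additivity, let $i,j,m\in A$ be distinct. We first show that $V_A=V^{ij}+V^{jm}$. Permutations of $A$ act orthogonally on $V_A$. A game $z\in V_A$ orthogonal to both summands changes sign under the transpositions $(ij)$ and $(jm)$, and hence under $(im)=(ij)(jm)(ij)$. Every coalition is fixed by one of these three transpositions, so $z=0$. In the same way, $V_A=V^{ij}+V^{im}$.

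Given $v,w\in V_A$, choose $v'\in V^{jm}$ and $w'\in V^{im}$ with $v-v',\,w-w'\in V^{ij}$. The quantity $F(v'+w')-F(v')-F(w')$ is zero for $F=f_{im}$ and for $F=f_{mj}$. It is therefore zero for their sum $f_{ij}$. This gives $f_{ij}(v+w)=f_{ij}(v)+f_{ij}(w)$.

(b) Two players who are both in $S$ or both outside $S$ are symmetric in $\delta_S$. By (a) and $f_{ij}=f_{im}+f_{mj}$, the number $f_{ij}(t\delta_S)$ is therefore the same for all $i\in A\cap S$ and $j\in A\setminus S$. Call it $\gamma_S(t)$. For such $i,j$, let $S'=(S\setminus i)\cup j$. Then $i,j$ are symmetric in $\delta_S+\delta_{S'}$, so $\gamma_S(t)-\gamma_{S'}(t)=0$. These exchanges connect the orbit.

(c) If $\gamma_S(t)\neq0$, then $\gamma_S(mt)\ne0$ for every nonzero integer $m$. By (1), we can choose such an $m$ with $v+mt\delta_S\in G_A$. Some difference $\psi_i-\psi_j$ then changes by $\gamma_S(mt)$. ∎

For $A=N$, the orbits are the layers. We write $\gamma_s$ for the map belonging to layer $s$. The family $\mathcal S_N$ is a union of layers among $1,\dots,n-1$, and it is nonempty because $f_{12}(x_1)=1$. By efficiency, $\psi$ agrees on $G_N$ with the additive map
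$$
\Phi_i(v)=\frac1n\Bigl(v(N)-v(\emptyset)+\sum_jf_{ij}(v)\Bigr).
$$

For $l\in N$, let $\mathcal C^l=\{S:l\in\tau(S)\}$. This family consists of all boundary coalitions except $2\binom{n-1}k$ rim coalitions. Every interior layer has at least
$$
\binom n{k+1}=\frac n{k+1}\binom{n-1}k\ \ge\ 2\binom{n-1}k=B_k-|\mathcal C^l| \tag{3}
$$
members.

**Lemma 3.** *(a) If $\mathcal S_N$ contains no interior layer, then $\psi=E$ on $G_N$, and $\mathcal S_N$ contains every rim coalition.*

*(b) Let $l\in N$ and $1\le s\le n-2$, and suppose exactly one of the layers $s,s+1$ lies in $\mathcal S_N$. Then there is $v\in\mathbb V$, vanishing outside the layers $k,k+1,s,s+1$, at which every member of $\mathcal C^l$ is sensitive.*

*(c) In the situation of (b), fix a procedure that outputs $\psi$ on $\mathbb V$. There is $w\in G_N$ such that $Q(w)$ contains $\mathcal C^l\cup\mathcal S_N$ and every coalition evaluated on $v$ before the last member of $\mathcal C^l$.*

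**Proof.** (a) Let $v$ be any game. By Lemma 1(b), $v-R(v)h$ agrees on $\mathcal C$ with a $2k$-additive game $u$. The maps $f_{ij}$ vanish on multiples of $h$ and, by hypothesis, on games that are zero on $\mathcal C$. Hence
$$
f_{ij}(v)=f_{ij}(u)=b_i(u)-b_j(u)=b_i(v)-b_j(v).
$$
This gives $\Phi=E^N$. The assertion about rim coalitions follows from (2).

(b) Take $T\subseteq N\setminus l$ with $|T|=s$, and let $y=t(\delta_T+\delta_{T\cup l})$. Player $l$ is null in $y$, and
$$
n\Phi_l(y)=(n-s-1)\gamma_{s+1}(t)-s\gamma_s(t).
$$
Choose $t$ so that this is nonzero. Let $z(S)=1$ if $|S\setminus l|=k$, and $z(S)=0$ otherwise. Then $l$ is null in $z$ and $\mathcal A(z)=N\setminus l$. For a suitable integer $m$, the game $v=y+mz$ satisfies $\mathcal A(v)=N\setminus l$ and $\Phi_l(v)\ne0$. By the null player property, $\psi_l(v)=0$.

Let $S\in\mathcal C^l$. For all but finitely many integers $m'$, the game $v+m'\delta_S$ lies in $G_N$ and
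$$
\psi_l(v+m'\delta_S)=\Phi_l(v)+m'\Phi_l(\delta_S)\neq0 .
$$
So $S$ is sensitive at $v$.

(c) By (b), $\mathcal C^l\subseteq Q(v)$. Let $S$ be the last member of $\mathcal C^l$ evaluated on $v$, and choose $t$ with $w=v+t\delta_S\in G_N$. The procedure chooses the same coalitions on $v$ and $w$ up to and including $S$. By Lemma 2(c), also $\mathcal S_N\subseteq Q(w)$. ∎

### C. Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** If $\mathcal S_N$ contains all the layers $1,\dots,n-1$, then every coalition is sensitive at every game in $G_N$, and both assertions follow.

Otherwise, since $\mathcal S_N\neq\emptyset$, Lemma 3(b) applies for some $s$ and every $l$. Hence every member of $\bigcup_l\mathcal C^l=\mathcal C$ is relevant. Lemma 3(c) gives $w\in G_N$ with $Q(w)\supseteq\mathcal C^l\cup\mathcal S_N$. If $\mathcal S_N$ contains an interior layer, then $|Q(w)|\ge B_k$ by (3). If it does not, then $Q(w)\supseteq\mathcal C$ by Lemma 3(a). ∎

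**Proof of Corollary 1.** The rule $E$ depends only on the worths in $\mathcal C$. Conversely, let $\psi$ satisfy the hypotheses. By Proposition 1, no interior coalition is relevant. Changing interior worths one at a time preserves membership in $\mathbb V$, so $\psi$ depends only on the worths in $\mathcal C$. Evaluating all of $\mathcal C$ therefore computes $\psi$, and Theorem 1 applies. ∎

### D. Proof of Theorem 1

We begin with existence.

**Claim 1.** *$E$ satisfies the five axioms.*

**Proof.** Efficiency holds by the definition of $R$. A null player is inactive and so receives zero. For active $i,j$ we have $E_i-E_j=b_i-b_j$. This linear functional vanishes on games in which $i,j$ are symmetric, which gives restricted differential marginality. On $2k$-additive games, $b=\psi^{\mathrm{SHAP}}$ and $R=0$. Finally, the worths in $\mathcal C$ determine whether $v\in\mathbb V$ and, if so, determine $E(v)$. ∎

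For uniqueness, let $\psi$ satisfy the five axioms. Fix a procedure that computes it with $|Q(v)|\le B_k$ for all $v$. Note that if $Q(v)\ne\mathcal C$, the run on $v$ omits a boundary coalition. We prove that $\psi=E$ on each $G_A$, in decreasing order of $|A|$.

**Claim 2.** *$\psi=E$ on $G_N$, and every rim coalition is evaluated on every game in $G_N$.*

**Proof.** By Lemmas 2(c) and 3(a), it suffices to show that $\mathcal S_N$ contains no interior layer. Suppose that it contains one.

The zero game is outside $\mathbb V$, whereas $\delta_S\in\mathbb V$ for every $S\in\mathcal C$. Hence $Q(0)\supseteq\mathcal C$, and so $Q(0)=\mathcal C$.

Case (i): $\mathcal S_N$ contains all the layers $k,\dots,n-k$. Let $S$ be the last outer coalition evaluated on the zero game. The run on $\delta_S\in G_N$ evaluates all outer coalitions and all of $\mathcal S_N$. This makes $2^n>B_k$ evaluations, a contradiction.

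Case (ii): some layer among $k,\dots,n-k$ is not in $\mathcal S_N$. Then there is $s$ with $k\le s<n-k$ such that exactly one of the layers $s,s+1$ lies in $\mathcal S_N$. Let $S_1$ be the first rim coalition evaluated on the zero game, and choose $l\notin\tau(S_1)$. Take $v$ and $w$ from Lemma 3(b) and (c).

The game $v$ vanishes on outer coalitions, so $S_1$ is also the first rim coalition evaluated on $v$. The family $\mathcal C^l$ contains rim coalitions but not $S_1$. Hence $S_1$ precedes the last member of $\mathcal C^l$. Thus $Q(w)$ contains $\mathcal C^l$, the coalition $S_1$, and an interior layer. By (3), $|Q(w)|\ge B_k+1$, a contradiction. ∎

The next three claims are used for all the smaller active sets.

**Claim 3.** *Let $v\in\mathbb V$, $S\in\mathcal C\setminus Q(v)$ and $D=\mathcal A(v)\cup\tau(S)$. Suppose that $\psi=E$ on $G_D$. Then $\psi(v)=E^D(v)$. If $S$ is a rim coalition, then also $\mathcal A(v)\subseteq\tau(S)$.*

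**Proof.** Since $S$ is not evaluated, (1) gives, for almost all $t$,
$$
\psi(v)=\psi(v+t\delta_S)=E^D(v)+tE^D(\delta_S).
$$
Hence $E^D(\delta_S)=0$ and $\psi(v)=E^D(v)$. If $S$ is a rim coalition, a player $i\in\mathcal A(v)\setminus\tau(S)$ would have $E_i^D(\delta_S)=R(\delta_S)/|D|\neq0$ by (2). ∎

**Claim 4.** *If $v\in\mathbb V\setminus G_N$ and the run on $v$ omits an outer coalition, then $R(v)=0$ and $\psi(v)=E(v)$.*

**Proof.** Claims 2 and 3 give $\psi(v)=E^N(v)$, so it suffices to prove $R(v)=0$. Suppose that $R(v)\ne0$. Take $l\notin\mathcal A(v)$ and the game $v^l$ of Lemma 1(a). The run on $v^l$ evaluates every outer coalition. Otherwise Claim 3 would give the null player $l$ the amount $R(v)/n$.

Let $S$ be the last outer coalition evaluated on $v^l$, and choose $t$ with $w=v^l+t\delta_S\in G_N$. The run on $w$ evaluates all outer coalitions and, by Claim 2, all rim coalitions. So $Q(w)=\mathcal C$.

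It follows that only boundary coalitions precede $S$ in the run on $v^l$. Since $v$ and $v^l$ agree on $\mathcal C$, their runs coincide up to and including $S$. The run on $v$ then evaluates every outer coalition, a contradiction. ∎

**Claim 5.** *Let $A\neq\emptyset$. If every $v\in G_A$ satisfies $Q(v)=\mathcal C$ or $\psi(v)=E(v)$, then $\psi=E$ on $G_A$.*

**Proof.** This is the residual-shifting argument of [6]. Let $v\in G_A$ with $Q(v)=\mathcal C$. If $R(v)=0$, then Lemma 1(b) and interaction splitting give $\psi(v)=b(v)=E(v)$. Together with the hypothesis, this shows that $\psi=b$ on all games in $G_A$ with zero residual.

For arbitrary $R(v)$, Lemma 1(a) gives $\psi_l(v)=\psi_l(v^l)=0$ for $l\notin A$. The game $\bar v=v-R(v)h$ lies in $G_A$, has zero residual, and satisfies $b(\bar v)=b(v)$. Restricted differential marginality, applied to $v$ and $\bar v$, shows that $\psi_i(v)-b_i(v)$ is the same for all $i\in A$. By efficiency, this common value is $R(v)/|A|$. ∎

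**Claim 6.** *Let $k<|A|<n$. Then $\psi=E$ on $G_A$, and $Q(v)=\mathcal C$ for every $v\in G_A$ with $R(v)\neq0$.*

**Proof.** We use downward induction on $a=|A|$. By the induction hypothesis and Claim 2, $\psi=E$ on $G_D$ for all $D\supsetneq A$. Put
$$
I^-=\{S\subseteq A:|S|=k\},\qquad I^+=\{N\setminus S:S\in I^-\},\qquad I=I^-\cup I^+ .
$$
A rim coalition $S\notin I$ satisfies $\tau(S)\not\subseteq A$. It also satisfies $A\not\subseteq\tau(S)$, because $a>k$. By Claim 3, it is evaluated on every game in $G_A$.

It therefore suffices to prove that
$$
I\subseteq Q(v)\quad\text{for all }v\in G_A. \tag{4}
$$
Indeed, each $v\in G_A$ then has $Q(v)=\mathcal C$ or omits an outer coalition, and Claims 4 and 5 give both assertions.

*Case (i): $a\ge3$.* We first show that $|\mathcal S_A|\ge2\binom ak=|I|$. Fix $l\notin A$, distinct players $i,j\in A$, and a set $T\subseteq A\setminus\{i,j\}$ of size $k-1$. Choose a $k$-set $T'$ disjoint from $T\cup\{i,j\}$ such that
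$$
l\in T',\qquad |T'\cap A|=\min(k-1,\,a-k-1).
$$
This is possible because $T'$ needs $\max(1,\,2k+1-a)$ players from outside $A$, and $n-a$ are available.

The game $u=(x_i-x_j)\,u_{T,T'}$ is $2k$-additive. If $u(S)\neq0$, then $S$ contains $T$, contains exactly one of $i,j$, and is disjoint from $T'$. Hence $k\le|S|\le n-k-1$, and $u$ agrees on $\mathcal C$ with $\delta_{T\cup i}-\delta_{T\cup j}$. In particular, $\tau(S)\subseteq A$ whenever $u(S)\neq0$. By Lemma 2(a) and (2),
$$
f_{ij}(u)=b_i(u)-b_j(u)=2\kappa\neq0 .
$$
By additivity, some $S$ with $u(S)\ne0$ belongs to $\mathcal S_A$. This coalition omits $l$ and satisfies
$$
k\le|S\cap A|\le a-1-|T'\cap A|=\max(a-k,\,k).
$$
Its $A$-orbit therefore has at least $\binom ak$ members. The same argument for the game $S\mapsto u(N\setminus S)$ gives an orbit in $\mathcal S_A$ with at least $\binom ak$ members, all containing $l$. The two orbits are disjoint, so $|\mathcal S_A|\ge|I|$.

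Every boundary coalition with $\tau(S)\subseteq A$ lies in $I$, so $\mathcal S_A$ is disjoint from $\mathcal C\setminus I$. If $v\in G_A$ and $R(v)\neq0$, then $Q(v)$ contains both families, by Lemma 2(c), Claim 4 and the first paragraph of the proof. The budget forces
$$
Q(v)=(\mathcal C\setminus I)\cup\mathcal S_A . \tag{5}
$$

Suppose that $I^-\not\subseteq\mathcal S_A$. Since $I^-$ is an $A$-orbit, it is then disjoint from $\mathcal S_A$. The game $v=th+\sum_{S\in I^-}\delta_S$ lies in $G_A$, and we can choose $t$ with $R(v)\neq0$. By (5), $v$ agrees on $Q(v)$ with $th\notin\mathbb V$. This is impossible, since the procedure must distinguish these two games. So $I^-\subseteq\mathcal S_A$, and likewise $I^+\subseteq\mathcal S_A$. Lemma 2(c) gives (4).

*Case (ii): $a=2$.* Here $k=1$. Say $A=\{1,2\}$, let $W=N\setminus A$, and fix $v\in G_A$. The only outer coalitions are $\emptyset$ and $N$, which are sensitive. Hence $Q(v)$ consists of $\mathcal C\setminus I$ and at most four more coalitions. The family
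$$
\mathcal U=\{U\subseteq W:\ U\cup1\in Q(v)\text{ and }U\cup2\in Q(v)\}
$$
thus has at most two members.

Identify the subsets of $W$ with the vertices of the cube $[0,1]^W$, and let $c$ be its center. Let $\Gamma$ be the nonempty affine space of affine functions $g$ on $\mathbb R^W$ such that $g(U)=v(U\cup1)-v(U\cup2)$ for $U\in\mathcal U$. For each $U\notin\mathcal U$, fix an unevaluated member of $\{U\cup1,U\cup2\}$. Given $g\in\Gamma$, reset the worths of these coalitions to obtain a game $w_g$ with
$$
w_g(U\cup1)-w_g(U\cup2)=g(U)\quad\text{for all }U\subseteq W .
$$
Then $\psi(w_g)=\psi(v)$.

No three vertices of a cube are collinear, so each reset worth is a nonconstant affine function of $g\in\Gamma$. For $g$ outside finitely many hyperplanes of $\Gamma$, every reset worth differs from both $v(\emptyset)$ and $v(N)$. For these $g$, players $1$ and $2$ stay active. The worths in $\mathcal C\setminus I$ are unchanged, so $w_g\in G_A$.

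The game $u_g(S)=\frac12\bigl(x_1(S)-x_2(S)\bigr)g(S\cap W)$ is 2-additive and lies in $V_A$. Players $1$ and $2$ are symmetric in $w_g-u_g$. Choose $t$ with $u_g+te_A\in G_A$. For $g$ outside the hyperplanes above, restricted differential marginality and interaction splitting give
$$
\psi_1(v)-\psi_2(v)=b_1(u_g)-b_2(u_g)=\tfrac12\bigl(g(\emptyset)+g(W)\bigr)=g(c).
$$
Thus $g(c)$ is constant on a dense subset of $\Gamma$, and hence on $\Gamma$. So $c$ lies in the affine hull of $\mathcal U$, which forces $\mathcal U=\{U,W\setminus U\}$ for some $U$.

The four corresponding coalitions exhaust the budget. If $U\notin\{\emptyset,W\}$, then no member of $I$ is evaluated. Giving the members of $I^-$ the worth $v(\emptyset)$ and those of $I^+$ the worth $v(N)$ would produce a game outside $\mathbb V$ with the same run. Hence $\mathcal U=\{\emptyset,W\}$, which is (4). ∎

**Claim 7.** *If $|A|=k$, then $\psi=E$ on $G_A$.*

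**Proof.** By Claims 4 and 5, it suffices to prove $\psi(v)=E(v)$ for a game $v\in G_A$ whose run evaluates all outer coalitions and omits a rim coalition $S$.

Any omitted rim coalition $S'$ has $\tau(S')=A$. Otherwise $|A\cup\tau(S')|>k$, and Claims 2, 3 and 6 would give $A\subseteq\tau(S')$, which is impossible for distinct $k$-sets. Hence $Q(v)\supseteq\mathcal C\setminus\{A,N\setminus A\}$, and at most two interior coalitions are evaluated.

If $k=1$, at least one of $A$ and $N\setminus A$ is evaluated, since otherwise we could reset both and leave $\mathbb V$ without changing the run. In that case at most one interior coalition is evaluated.

By (2), there is $t$ with $R(v+t\delta_S)=0$. Lemma 1(b) and (c) give a $2k$-additive game $u$ that agrees with $v+t\delta_S$ on $\mathcal C\cup Q(v)$. It agrees with $v$ on $Q(v)$, so $u\in\mathbb V$ and
$$
\psi(v)=\psi(u)=b(u)=b(v)\pm t\kappa\mathbf 1_A .
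$$
Efficiency now gives $\psi(v)=E(v)$. ∎

**Claim 8.** *If $0<|A|<k$, then $\psi=E$ on $G_A$.*

**Proof.** We know that $\psi=E$ on $G_D$ whenever $|D|\ge k$, so Claim 3 applies to every omitted boundary coalition. By Claim 5, it suffices to consider $v\in G_A$ whose run omits some $S\in\mathcal C$. If $R(v)=0$, Claim 3 gives $\psi(v)=b(v)=E(v)$. We show that $R(v)\ne0$ cannot occur.

Suppose that $R(v)\ne0$. By Claim 4, $S$ is a rim coalition. By Claim 3, $K=\tau(S)$ strictly contains $A$, and $\psi(v)=E^K(v)$. Take $l\in K\setminus A$. Then
$$
\psi_l(v)=R(v)/k\neq0=\psi_l(v^l),
$$
so the runs on $v$ and $v^l$ differ. The two games agree on $\mathcal C$. Both runs therefore start with the same list $P$ of boundary coalitions, followed by an interior coalition.

By the budget, the run on $v^l$ omits some $S'\in\mathcal C$. By Claims 3 and 4, $S'$ is a rim coalition, $K'=\tau(S')$ contains $A$, and $\psi(v^l)=E^{K'}(v)$. Since $\psi_l(v^l)=0$, we have $l\notin K'$. Hence $k<|K\cup K'|\le2k<n$.

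By (1), we can choose $t,t'$ so that $w=v+t\delta_S+t'\delta_{S'}$ has $\mathcal A(w)=K\cup K'$ and $R(w)\neq0$. Neither $S$ nor $S'$ is in $P$, so the run on $w$ also evaluates an interior coalition. This contradicts Claim 6. ∎

Claims 2, 6, 7 and 8 cover every nonempty active set. This proves Theorem 1. ∎

### E. Proofs of Theorem 2 and Remarks 1 and 2

**Proof of Theorem 2.** (a) By Proposition 1 and Lemma 2(c), all members of $\mathcal C\cup\mathcal S_N$ are relevant. An interior layer has at least $\binom n{k+1}$ members, so $\mathcal S_N$ contains none. Lemma 3(a) gives the result.

(b) Define
$$
\eta_i(v)=d_{i,k}(v)-\sum_{m\in M}L_m(k)\,d_{i,m}(v),\qquad \Theta_i=\eta_i-\frac1n\sum_j\eta_j .
$$
The map $\Theta$ is linear, commutes with permutations, and has coordinate sum zero. By interpolation, it vanishes on $2k$-additive games.

Let $\psi=E+\Theta$ on $G_N$ and $\psi=E$ elsewhere. Games in $G_N$ have no null players, and restricted differential marginality compares only games with the same active set. So $\psi$ satisfies the four axioms. It depends only on $\mathcal C$ and layer $k+1$.

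For $|T|=k+1$ we have $\eta(\delta_T)=\mathbf 1_T/\binom{n-1}k$, so $\Theta(\delta_T)\ne0$. Hence $\psi$ and $E$ differ at $e_N+\delta_T\in G_N$. By (a), $\psi$ has exactly $B_k+\binom n{k+1}$ relevant coalitions.

(c) Fix $T$ with $|T|=k+1$, and fix $l\in T$. Change $E$ only on the games satisfying
$$
\mathcal A(v)=N\setminus l,\qquad R(v)\neq0,\qquad v(T)\neq v(T\setminus l).
$$
One such game is $e_{N\setminus l}+h+\delta_T$. On these games, add $1$ to the attribution of $l$ and subtract $1/(n-1)$ from every other attribution. The games have no null players and are not $2k$-additive. The total and the differences between active players are unchanged. So the new rule satisfies the four axioms, and it is computed from $\mathcal C\cup\{T\}$. ∎

**Proof of Remark 1.** Let $k=1$ and $T=\{2,3\}$. Change $E$ by moving one unit from player $1$ to player $2$ on the games satisfying
$$
\mathcal A(v)=\{1\},\qquad v(T)\ne v(\emptyset),\qquad v(N\setminus T)-v(T)\neq v(N)-v(\emptyset).
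$$
One such game is $x_1+\delta_T$. In these games neither player is null, since $1$ is active and $v(T)\ne v(\emptyset)=v(3)$.

Every 2-additive game satisfies
$$
v(S)-v(N\setminus S)=\sum_{i\in S}b_i(v)-\sum_{i\notin S}b_i(v),
$$
as one checks on monomials. If $\mathcal A(v)=\{1\}$ and $S=N\setminus T$, the right side is $v(N)-v(\emptyset)$. So the modified games are not 2-additive. Restricted differential marginality imposes nothing when only one player is active. The first four axioms therefore hold.

To obtain the attributions on $\mathbb V$, first evaluate the $2n$ coalitions in $\mathcal C$ other than $\{1\}$ and $N\setminus1$. If some player other than $1$ is active, evaluate these two coalitions as well. Otherwise $\mathcal A(v)=\{1\}$, and $E$ gives $v(N)-v(\emptyset)$ to player $1$. The last two evaluations can then be spent on $T$ and $N\setminus T$. ∎

**Proof of Remark 2.** Let $G$ be the set of games that are fully active at depth one. The proofs of Lemma 2 for $A=N$ and of Lemma 3(a) do not use the null player property. They use only the following facts about $G_N$:

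- differential marginality holds between any two of its members;
- for every game $v$, it contains $v+te_N$ for almost all $t$;
- for every member $v$ and coalition $S$, it contains $v+t\delta_S$ for almost all $t$.

All three hold for $G$, so both results hold with $G$ in place of $G_N$. Every run on a game in $G$ evaluates $\emptyset$, $N$ and all of $\mathcal S_N$. The assumed bound thus excludes interior layers from $\mathcal S_N$. Hence $\psi=E^N$ on $G$, and $E^N=E$ there because $G\subseteq G_N$. ∎

### F. Independence of the axioms in Theorem 1

Each rule below violates the stated axiom and satisfies the other four, by the arguments of Claim 1 or by the standard properties of SHAP.

- The rule $b$ violates efficiency at $e_N+h$.
- The rule $E^N$ violates the null player property at $v^l$, where $v=x_1+h$ and $l=2$.
- The rule that adds the whole residual to the score of the active player with the smallest index violates restricted differential marginality at the pair $e_N$, $e_N+h$.
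- The rule that divides $v(N)-v(\emptyset)$ equally among the active players violates interaction splitting at $e_N+x_1$.
- SHAP violates adaptive parsimony, because all $2^n>B_k$ coalitions are sensitive at every game in $\mathbb V$.
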